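# An Asymptotically Optimal Projection Method for Random Variational Inequalities with Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods are commonly compared on random problems built from uniformly distributed matrix entries. Average-case lower bounds against arbitrary matrix–vector algorithms, however, have relied on Gaussian or rotationally invariant matrices. We prove a comparison theorem that covers independent subgaussian entries with a density of bounded variation. We apply it to monotone variational inequalities with Wishart and skew-symmetric random parts. Under self-consistency, delocalization and well-posedness assumptions, we determine the least error attainable with any fixed number of oracle calls as the dimension tends to infinity. A smoothed projection method attains this error. We verify the assumptions for complementarity problems of Harker–Pang type, with their original uniform entries. There, when first the dimension tends to infinity and then $\varepsilon\to0$, the optimal number of evaluations for relative accuracy $\varepsilon$ is $(2+o(1))\log(1/\varepsilon)/\log(1/p)$, where $p$ is the fraction of positive components of the solution.

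**Key words:** Variational inequality problems, projection methods, average-case complexity, matrix–vector queries, universality.

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F$ be continuous and monotone. The problem VIP$(F,\Omega)$ asks for $u^*\in\Omega$ with

$$\langle F(u^*),v-u^*\rangle\ge0,\qquad\forall v\in\Omega. \tag{1}$$

Its solutions are the zeros of the residual $e(u)=u-P_\Omega[u-F(u)]$; see [12] for the theory and applications.

Projection methods take the form

$$u_{k+1}=P_\Omega[u_k-t_kd_k],$$

and since the extragradient method [17] much effort has gone into the choice of the direction $d_k$ and the step $t_k$. He, Zhang and Han [16], for example, modify the direction of Han and Lo [13]. Their evidence of improvement includes a standard test family, taken from [15] and going back to Harker and Pang [14]:

$$\Omega=\mathbb R^n_+,\qquad F(u)=(A_0^TA_0+B_0)u+D(u)+q. \tag{2}$$

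Here $A_0$ and the skew-symmetric $B_0$ have entries uniform in $(-5,5)$, and $D$ is a diagonal nonlinearity. They remark that drawing $q$ from $(-500,500)$ gives easier problems than drawing it from $(-500,0)$. Such experiments raise a question that they cannot settle: how much further can *any* method improve on these problems?

Worst-case optimal methods are known [7], but their optimality does not concern typical instances. Three lines of work come closer.

- Average-case optimal methods are known for unconstrained affine problems, within the class of methods that stay in the span of past evaluations [9, 21]. For related universality results, see [20].
- Approximate message passing (AMP) [4, 5, 10] has been used to describe solutions of random complementarity problems [1]. In statistical estimation it is optimal within classes of Lipschitz or polynomial iterations [8, 19]. Its universality theorems, such as [3, 18], concern prescribed iterations of a restricted form.
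- Lower bounds against arbitrary adaptive matrix–vector algorithms are proved in [6, 23, 26]. They use the fact that the unexplored part of a Gaussian matrix is again Gaussian.

This last fact has no direct counterpart for (2). After a few adaptive products, a matrix with uniform entries is distributed on a section of a cube, and the algorithm has chosen the section. Matching moments cannot overcome the difficulty, since a matrix of random signs is determined by one exact product.

We prove the following results for independent subgaussian entries with a density of bounded variation.

1. Consider any adaptive algorithm that makes at most $N^{1/20}$ products with a random skew-symmetric matrix of order $N$. Up to a factor $e^{o(N)}$ and an additive $o(1)$, its observations are dominated by those for matrices that are Gaussian outside $o(N)$ rows and columns (Theorem 3.2). Unstructured matrices are included as off-diagonal blocks.
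2. For a fixed number of products, Gaussian lower bounds for approximating the output of a Lipschitz, delocalized iteration remain valid for all these entry laws (Theorem 3.4). The competing algorithm need only be measurable.
3. Under assumptions (a)–(d) of Section 2, we find the least limiting error for (1) after each fixed number of calls, and one method attains it (Theorem 3.6). The assumptions hold for (2). In the limit of large dimension and then high accuracy, the two choices of $q$ cost about $6.7$ and $11.3$ evaluations per decimal digit (Section 4).

The method belongs to the AMP family, and its Gaussian analysis follows the conditioning and orthogonalization ideas of [5, 8, 19]. The main contribution is the passage to non-Gaussian data for arbitrary algorithms. We know of no earlier sharp lower bound of this kind.

Section 2 describes the model and collects known tools. Section 3 presents the algorithm, the comparison theorems and the optimality proof. Section 4 treats the test problems, and Section 5 concludes.

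## 2 Preliminaries

Problems, algorithms and test functions are sequences indexed by the dimension. We write $x\approx y$ if $\|x-y\|\to0$ in probability, and "whp" for "with probability tending to one". Positive constants $c,C$ do not depend on the dimension. For a set $H$ of coordinates, $P_H$ is the coordinate projector.

Let $\mathcal S$ be the space of skew-symmetric $N\times N$ matrices. The entries above the diagonal are its Euclidean coordinates. We write $|\cdot|$ for the resulting norm and $\|\cdot\|$ for the operator norm. The matrix $X\in\mathcal S$ has independent coordinates with law $\mu$. The matrices $G,G_1,G_2\in\mathcal S$ are standard Gaussian, independent of each other and of $X$. A random vector $x$ is *delocalized* if $P_Hx\approx0$ for every deterministic sequence of sets with $|H|\le N^{9/10}$.

A *query algorithm* chooses vectors $v_1,\dots,v_k$ and receives the exact answers $Xv_j$. Each query, and the output, is a Borel function of the preceding answers. The list of answers is the *transcript*. Our bounds are uniform over algorithms, so they extend to randomized algorithms by fixing the seed. A *schedule* is a list of coordinate subspaces, and an algorithm obeys it if $v_j$ always lies in the $j$th subspace.

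If $P$ is the orthogonal projector onto a subspace $W$, knowing $X$ on $W$ is equivalent to knowing

$$\Pi_WX=XP+PX-PXP. \tag{3}$$

The map $\Pi_W$ is an orthogonal projector on $\mathcal S$ of rank at most $N\dim W$. Its diagonal entry at the coordinate $(i,j)$ is

$$P_{ii}+P_{jj}-P_{ii}P_{jj}+P_{ij}^2\le P_{ii}+P_{jj}. \tag{4}$$

The first lemma is the usual Gaussian conditioning. It follows from rotational invariance, one query at a time; compare [5, 23].

**Lemma 2.1.** *Run a query algorithm on $G$, and let $W$ be the span of its queries. Given the transcript, $G-\Pi_WG$ is standard Gaussian on $\ker\Pi_W$. If the queries are orthonormal and $P_j$ projects onto the first $j$ of them, then, on an enlarged probability space,*

$$\Pi_WG=\sum_j\big[(I-P_j)\zeta_jv_j^T-v_j\zeta_j^T(I-P_j)\big].$$

*Here the $\zeta_j$ are independent standard Gaussian vectors, and $v_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$.* □

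**Lemma 2.2.** ([25]) *If $\mu$ is centered and subgaussian, then $\|X\|\le C\sqrt N$ with probability at least $1-e^{-N}$. A real $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2/L^2}$.* □

Consequently, let $x$ be a vector-valued $C/\sqrt N$-Lipschitz function of a standard Gaussian vector, and let $K$ be a fixed matrix of bounded norm and rank $o(N)$. Then $\mathbb E\|K(x-\mathbb Ex)\|^2=o(1)$, and for large $N$,

$$\mathbb P(\|K(x-\mathbb Ex)\|>\varepsilon)\le e^{-c(\varepsilon)N}. \tag{5}$$

**Lemma 2.3.** (Geometric Brascamp–Lieb inequality [2]) *If unit vectors $w_i\in\mathbb R^m$ and numbers $c_i>0$ satisfy $\sum c_iw_iw_i^T=I$, then for nonnegative integrable $f_i$,*

$$\int_{\mathbb R^m}\prod_if_i(\langle\theta,w_i\rangle)^{c_i}\,d\theta\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.\qquad\square$$

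The next lemma is Talagrand's transportation inequality for the coordinate-by-coordinate map used in its proof.

**Lemma 2.4.** ([24]) *Let $g$ be a standard Gaussian vector and let $\mathbb P(g\in E)=\pi>0$. There is a Borel map $\mathcal T$, whose $i$th component depends only on $g_1,\dots,g_i$, such that $\mathcal Tg\in E$ almost surely and $\mathbb E\|\mathcal Tg-g\|^2\le2\log(1/\pi)$.* □

We now describe the random variational inequality. Take $N=2n$ and put

$$\frac X{\sqrt n}=\begin{pmatrix}B&-A^T\\A&B'\end{pmatrix},\qquad M=\alpha A^TA+\beta B,\qquad F(u)=Mu+F_0(u). \tag{6}$$

The constants $\alpha,\beta\ge0$ are not both zero. The set $\Omega$ and the continuous monotone map $F_0$ are deterministic and known to the algorithm.

A *call* returns $Mv$ and $M^Tv$ for a chosen $v$. All other computation is free. Thus an evaluation of $F$ costs one call. A call can be answered from the two queries $(v,0)$ and $(0,Av)$. Hence an algorithm with $k$ calls obeys the *alternating schedule* of length $2k$, whose subspaces are $\mathbb R^n\times\{0\}$ and $\{0\}\times\mathbb R^n$ in turn.

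For $\chi>0$ define

$$\gamma=\frac1{1+\alpha\chi},\quad b=\alpha\gamma+\beta^2\chi,\quad\sigma^2=\alpha^2\gamma^2+\beta^2,\quad R=(F_0+N_\Omega+bI)^{-1}, \tag{7}$$

where $N_\Omega$ is the normal cone. If $F_0\equiv q$, then $R(z)=P_\Omega[(z-q)/b]$. In general,

$$\langle R(z)-R(z'),z-z'\rangle\ge b\|R(z)-R(z')\|^2,\qquad b-\sigma^2\chi=\alpha\gamma^2. \tag{8}$$

Let $\xi,\xi'$ be independent $\mathcal N(0,I_n/n)$ vectors, and put $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$. Our assumptions are as follows.

**(a)** The law $\mu$ is fixed and subgaussian, has mean $0$ and variance $1$, and has a density of bounded variation.

**(b)** There are constants $\chi,s>0$ and a function $\Psi$ on $[0,1]$, with $\Psi(0)>0$ and $\Psi(1)=1$, such that

$$\mathbb E\langle\xi,R(\sigma s\xi)\rangle\to\chi\sigma s,\qquad\mathbb E\langle R(\sigma s\xi),R(\sigma s\xi_\rho)\rangle\to s^2\Psi(\rho)\quad(0\le\rho\le1).$$

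**(c)** The vector $\mathbb ER(\sigma s\xi)$ is delocalized.

**(d)** Whp (1) has a solution $u^*$. For each $\varepsilon>0$ there is $\eta>0$ such that, whp, every $y\in\Omega$ with $\operatorname{dist}(0,F(y)+N_\Omega(y))\le\eta$ satisfies $\|y-u^*\|\le\varepsilon$.

Assumption (b) is the self-consistency condition customary for AMP. Neither (b) nor (c) involves the random matrix. Assumption (d) holds whenever $F_0$ is strongly monotone with a fixed modulus. Section 4 verifies (b)–(d) for complementarity problems without such a modulus.

## 3 The algorithm and optimality analysis

We first state the method. We then prove the comparison theorems, which use only (a), and finally establish optimality.

**Algorithm 3.1.** A smoothed projection method.

STEP 0. Take $\chi,s,\Psi$ from (b). Set $\rho_0=0$, $h_0=u_{-1}=\bar u_{-1}=0$ and $k=0$.

STEP 1. Compute

$$u_k=R_k(h_k),\qquad\text{where}\quad R_k(h)=\mathbb E\,R\big(h+\sigma s\sqrt{1-\rho_k}\,\xi\big).$$

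STEP 2. Make one call at $u_k$, and set

$$\bar u_k=(1-\gamma)\bar u_{k-1}+\gamma u_k,\qquad h_{k+1}=\alpha\gamma u_k+\beta^2\chi u_{k-1}-\alpha A^TA\bar u_k-\beta Bu_k. \tag{9}$$

STEP 3. Set $\rho_{k+1}=\Psi(\rho_k)$, increase $k$ by one, and return to STEP 1.

**Remark 3.1.** A call gives the symmetric and skew-symmetric parts of $M$ applied to $u_k$, and $\alpha A^TA\bar u_k$ is updated by linearity. Thus $u_k$ costs $k$ calls. If $\Omega$ is a box and $F_0$ is constant, $R_k$ has a closed form in each coordinate.

The comparison starts from a pointwise density bound. Combining Fourier inversion with Lemma 2.3 is an idea from [2, 22]. We add exponential tilting to obtain the Gaussian exponent as well as the Gaussian constant. We always use the lower semicontinuous version $\min\{f(x-),f(x+)\}$ of the density $f$ of $\mu$.

**Lemma 3.1.** *Under (a), there are $\varepsilon_0,C>0$ with the following property. Let each of $f_1,\dots,f_d$ be either $f$ or the standard normal density. Let $\Pi$ be an orthogonal projector of rank $m$ on $\mathbb R^d$, and let $y$ lie in its range. Suppose that $\Pi_{ii}\le\varepsilon$ and $|y_i|\le\varepsilon$ at every non-Gaussian coordinate, where $\varepsilon\le\varepsilon_0$. Then*

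$$\int_{y+\ker\Pi}\prod_if_i(x_i)\,dx\le(2\pi)^{-m/2}e^{-\|y\|^2/2}\,e^{C\varepsilon(m+\|y\|^2)}. \tag{10}$$

*Proof.* Let $\Lambda_i$ be the logarithmic moment generating function of $f_i$. Put $\tilde f_i(x)=f_i(x)e^{y_ix-\Lambda_i(y_i)}$. Since $\langle y,x\rangle=\|y\|^2$ on $y+\ker\Pi$, the left side of (10) equals

$$\exp\Big(\sum_i\Lambda_i(y_i)-\|y\|^2\Big)\,\tilde p(y),\qquad\tilde p(z)=\int_{z+\ker\Pi}\prod_i\tilde f_i(x_i)\,dx.$$

We have $\Lambda_i(y_i)\le(\frac12+C\varepsilon)y_i^2$. It therefore suffices to show that $\tilde p\le(2\pi)^{-m/2}e^{C\varepsilon m}$ everywhere.

Let $\varphi_i$ be the characteristic function of $\tilde f_i$, and let $c_i=\Pi_{ii}$, so that $\sum c_i=m$. Apply Fourier inversion on the range of $\Pi$, and then Lemma 2.3 with the normalized columns of $\Pi$. This gives

$$\tilde p\le(2\pi)^{-m}\prod_{c_i>0}I_i^{c_i},\qquad I_i=\int_{\mathbb R}|\varphi_i(\sqrt{c_i}\,t)|^{1/c_i}dt, \tag{11}$$

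almost everywhere, provided the $I_i$ are finite. By Fatou's lemma $\tilde p$ is lower semicontinuous, so (11) then holds everywhere.

At a Gaussian coordinate, $I_i=\sqrt{2\pi}$. At any other coordinate, $\tilde f_i$ has variance at least $1-C\varepsilon$, bounded fourth moment and bounded $L^2$ norm, and $\|\tilde f_i-f\|_1\le C\varepsilon$. Hence

$$|\varphi_i(\theta)|^2\le1-(1-C\varepsilon)\theta^2+C_1\theta^4.$$

Fix $\theta_0>0$ with $C_1\theta_0^2\le1/4$. The characteristic function of $f$ is bounded away from $1$ in modulus on $|\theta|\ge\theta_0$. So, for small $\varepsilon_0$, we have $|\varphi_i|\le\vartheta<1$ there, with $\vartheta$ depending only on $\mu$. By Plancherel's theorem,

$$I_i\le\int_{c_it^2\le\theta_0^2}e^{-(1-C\varepsilon)t^2/2+C_1c_it^4/2}dt+Cc_i^{-1/2}\vartheta^{1/c_i-2}\le\sqrt{2\pi}\,(1+C'\varepsilon).$$

Substitution in (11) completes the proof. □

For $H\subseteq\{1,\dots,N\}$ with complement $L$, define

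$$X^H=P_LGP_L+(X-P_LXP_L)+N^{-3}G_1. \tag{12}$$

Apart from a very small noise, this matrix keeps the rows and columns of $X$ in $H$ and is Gaussian elsewhere.

**Theorem 3.2.** *Assume (a). For all large $N$, every query algorithm with $1\le k\le N^{1/20}$ queries and every Borel set $E$ of transcripts satisfy*

$$\mathbb P(\text{transcript on }X\in E)\le\frac CN+\exp\big(Ck^{3/2}N^{9/10}\big)\max_{|H|\le N^{9/10}}\mathbb P(\text{transcript on }X^H\in E).$$

*The constant $C$ and the threshold for $N$ depend only on $\mu$.*

*Proof.* Define $\tau>0$ by $\tau^2+\tau^4=N^{-6}$, and put $Y=X+\tau G_1+\tau^2G_2$. Since $f$ has bounded variation, the laws of $X$ and $Y$ differ by at most $CN^2\cdot N^{-3}$ in total variation. We may therefore run the algorithm on $Y$. Let the columns of $V$ be an orthonormal basis of the span of its queries.

For each $H$, let $\Delta_H=P_L+\tau P_H$. Let $Z_H\in\mathcal S$ agree with $X$ on $L\times L$, with $G_2$ on $H\times H$, and with $G_1$ elsewhere. Then

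$$Y=Y_H+\Delta_HZ_H\Delta_H,$$

where $Y_H$ is independent of $Z_H$. Given $Y_H$, our algorithm is a query algorithm for $Z_H$, with queries $\Delta_Hv_j$. Let $W_H$ be their span and $P$ its projector. Replacing $Z_H$ by an independent standard Gaussian matrix turns $Y$ into a matrix with the law of $X^H$.

Put $\delta=N^{-4/5}$. For a sufficiently large constant $C_2$, call $H$ *good* if

$$P_{ii}\le4\delta,\qquad|(\Pi_{W_H}Z_H)_{ij}|\le C_2\sqrt k\,N^{-1/10}\quad(i,j\in L),\qquad|\Pi_{W_H}Z_H|^2\le C_2kN. \tag{13}$$

Given $Y_H$, this is a property of the transcript on $Z_H$.

*The likelihood ratio for a good set.* Fix $H$ and $Y_H$. Compare the law of the transcript on $Z_H$ with its law on a standard Gaussian matrix. Their likelihood ratio is the Gaussian conditional expectation, given the transcript, of the ratio of the two matrix densities. By Lemma 2.1, it equals the left side of (10) divided by $(2\pi)^{-m/2}e^{-|y|^2/2}$, where $\Pi=\Pi_{W_H}$ and $y=\Pi Z_H$.

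The projector depends on the transcript, but Lemma 3.1 holds pointwise in $(\Pi,y)$. By (4) and (13), it applies with $\varepsilon=C\sqrt kN^{-1/10}$ and $m\le kN$. Integrating over $Y_H$, we obtain

$$\mathbb P(\text{transcript on }Y\in E,\ H\text{ good})\le e^{Ck^{3/2}N^{9/10}}\,\mathbb P(\text{transcript on }X^H\in E). \tag{14}$$

*Existence of a small good set.* Outside an event of probability $3e^{-N}$, the matrices $X,G_1,G_2$ have norms $O(\sqrt N)$. Then $\|Z_H\|\le C\sqrt N$ for all $H$ simultaneously, which gives the last condition in (13).

We choose $H$ in two stages. The first resembles the outlier removal of [11]. Start with $H=\emptyset$. While some $i\notin H$ has $P_{ii}>\delta$, add it to $H$ and recompute $P$. By the rank-one determinant formula, this multiplies $\det(V^T\Delta_H^2V)$ by

$$1-(1-\tau^2)P_{ii}\le1-\delta/2.$$

The determinant starts at $1$ and is always at least $\tau^{2k}$. So the process stops at a set $H_0$ with $|H_0|\le Ck\delta^{-1}\log N$.

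Let the columns of $O$ be an orthonormal basis of $W_{H_0}$. Let $J$ consist of those $i\notin H_0$ for which row $i$ of $Z_{H_0}O$ has squared norm greater than $N\sqrt\delta$. Since $\|Z_{H_0}O\|_F^2\le CkN$,

$$|J|\le Ck/\sqrt\delta,\qquad\|P_JO\|_F^2\le|J|\delta\le Ck\sqrt\delta\le\tfrac12.$$

Take $H=H_0\cup J$. Then $W_H$ has an orthonormal basis $O'=\Delta_JOK$ with $\|K\|\le2$. Its rows outside $H$ have norm at most $2\sqrt\delta$, which is the first condition in (13).

For $i\notin H$, row $i$ of $Z_H\Delta_J$ agrees with row $i$ of $Z_{H_0}$ outside the columns in $J$. Row $i$ of $Z_HO'$ therefore has norm at most

$$2\sqrt N\delta^{1/4}+C\sqrt N\,\|P_JO\|_F\le C\sqrt{kN}\,\delta^{1/4}.$$

By (3) and skew-symmetry, for $i,j\notin H$,

$$|(\Pi_{W_H}Z_H)_{ij}|\le C\sqrt{kN}\,\delta^{3/4}+C\sqrt N\delta\le C\sqrt k\,N^{-1/10}.$$

Thus $H$ is good, and $|H|\le CkN^{4/5}\log N\le N^{9/10}$.

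There are at most $\exp(CkN^{4/5}\log^2N)$ sets of size at most $CkN^{4/5}\log N$. Summing (14) over them proves the theorem. □

**Remark 3.2.** The exceptional set $H$ is necessary, since querying a coordinate vector displays $N-1$ independent samples of $\mu$, up to known signs. The density assumption cannot be dropped either. If the entries are $\pm1$, one query with rationally independent components determines the whole matrix.

To use Theorem 3.2, we need Gaussian lower bounds that fail with exponentially small probability. For Lipschitz targets this is automatic, even if the algorithm is discontinuous.

**Lemma 3.3.** *Let $u$ be an $L$-Lipschitz map from $\mathcal S$ to a Euclidean space. Let $\mathcal E$ be the infimum of $\mathbb E\|\hat u(G)-u(G)\|$ over the outputs $\hat u$ of algorithms obeying a given schedule. Then every such algorithm satisfies, for all $\varepsilon>0$,*

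$$\mathbb P\big(\|\hat u(G)-u(G)\|\le\mathcal E-\varepsilon\big)\le e^{-\varepsilon^2/(2L^2)}.$$

*Proof.* Let $W_j$ be the span of the first $j$ queries. Choose an orthonormal basis $E_1,E_2,\dots$ of $\mathcal S$ by successively completing bases of the ranges of $\Pi_{W_1},\dots,\Pi_{W_k}$, and then of $\mathcal S$. Each $E_i=E_i(z)$ can be taken to be a Borel function of the preceding coordinates $z_1,\dots,z_{i-1}$ of the input in this basis. For a Gaussian input, the coordinates in any basis adapted in this way are independent standard normals.

Let the event in the statement have probability $\pi>0$. Express it in these coordinates, and take $\mathcal T$ from Lemma 2.4.

Define a new algorithm as follows. On input $G$ it reads $g_i=\langle G,E_i(z)\rangle$ and sets $z_i=\mathcal T_i(g_1,\dots,g_i)$. It makes the queries, and returns the output, that the old algorithm would on $G^\dagger=\sum z_iE_i(z)$. This is possible because its first $j$ answers give all coordinates in the range of $\Pi_{W_j}$, and $\mathcal T$ is triangular. The coordinates that it never reads are defined by the same formulas.

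The new algorithm obeys the schedule, $g$ is standard Gaussian, and $|G^\dagger-G|=\|\mathcal Tg-g\|$. Its output is almost surely within $\mathcal E-\varepsilon$ of $u(G^\dagger)$. Hence $\mathcal E\le\mathcal E-\varepsilon+L\sqrt{2\log(1/\pi)}$, as required. □

Call a query algorithm *regular* if it has the following properties.

- It makes a fixed number of queries.
- Its queries and output are $C$-Lipschitz functions of the preceding normalized answers $Xv_j/\sqrt N$, with norm at most $C$ when those answers vanish.
- On input $G$, its queries and normalized answers are delocalized.

**Theorem 3.4.** *Assume (a). Let $u(\cdot)$ be the output of a regular algorithm, and let $\ell$ be a constant.*

*(i) If $\phi$ is real and $1$-Lipschitz and $\phi(u(G))\approx\ell$, then $\phi(u(X))\approx\ell$.*

*(ii) Consider a schedule of fixed length. Suppose that every algorithm obeying it satisfies $\|\hat u(G)-u(G)\|\ge\ell-o_P(1)$. Then every algorithm obeying it, regular or not, satisfies*

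$$\|\hat u(X)-u(X)\|\ge\ell-o_P(1).$$

*Proof.* Let $\widehat G$ be the nearest point to $G$ in the convex set $\{Y\in\mathcal S:\|Y\|\le C\sqrt N\}$. Then $\widehat G=G$ except with probability $e^{-N}$. Run the regular algorithm on $\widehat G$. Its queries, normalized answers and output are bounded, $C/\sqrt N$-Lipschitz functions of $G$.

Call a quantity *negligible* if, for each $\varepsilon>0$ and large $N$, its norm exceeds $\varepsilon$ with probability at most $e^{-c(\varepsilon)N}$, uniformly over $|H|\le N^{9/10}$.

Let $x$ be one of the queries. By (5), $P_H(x-\mathbb Ex)$ is negligible. Delocalization then gives $P_H\mathbb Ex\to0$, so $P_Hx$ is negligible. The same argument applies to $P_HGx/\sqrt N$.

Conditioning on $X$ and using (5) shows that $P_HX(x-\mathbb Ex)/\sqrt N$ is negligible. So is $P_HX\,\mathbb Ex/\sqrt N$. Indeed, $\langle w,X\,\mathbb Ex\rangle$ is uniformly subgaussian over unit vectors $w$, and the unit sphere of $\mathbb R^H$ has a $\frac12$-net of size at most $5^{|H|}$. Since

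$$X^H-G=P_H(X-G)+P_L(X-G)P_H+N^{-3}G_1,$$

it follows that $(X^H-G)x/\sqrt N$ is negligible. By induction over the queries and the Lipschitz property,

$$u(X^H)-u(\widehat G)\quad\text{is negligible}. \tag{15}$$

For (i), concentration and (15) show that $\phi(u(X^H))-\ell$ is negligible. Apply Theorem 3.2.

For (ii), condition on the last two terms of (12). A query $v$ to $X^H$ can then be answered by the query $P_Lv$ to $G$, and this substitution preserves the schedule. Apply Lemma 3.3 to the target $u(\widehat G)$, for which the hypothesis gives $\liminf\mathcal E\ge\ell$. Together with (15), this yields

$$\mathbb P\big(\|\hat u(X^H)-u(X^H)\|\le\ell-\varepsilon\big)\le e^{-c(\varepsilon)N}.$$

This event is determined by the transcript of the algorithm that first computes $\hat u$ and then $u$. Theorem 3.2 completes the proof. □

We next analyze Algorithm 3.1 for Gaussian data. Put $r_l=A\bar u_l$. We regard the method as a query algorithm with queries $(u_l,0)$ and $(0,r_l)$, whose output lists its vectors $u_l$ and $h_l$.

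**Lemma 3.5.** *Let $\mu$ be standard normal, and assume (b) and (c). Fix $0\le k\le t$. Algorithm 3.1, stopped at iteration $t$, is regular. For every real $1$-Lipschitz $\phi$,*

$$\langle u_k,u_t\rangle\approx s^2\rho_{k+1},\qquad\phi(h_t)\approx\mathbb E\phi(\sigma s\sqrt{\rho_t}\,\xi). \tag{16}$$

*Every algorithm obeying the alternating schedule of length $2k$ satisfies*

$$\|\hat u-u_t\|^2\ge s^2(\rho_{t+1}-\rho_{k+1})-o_P(1). \tag{17}$$

*Moreover, $\rho_l\uparrow1$ as $l\to\infty$.*

*Proof. The function $\Psi$.* By the Hermite expansion, the second expectation in (b) is a power series in $\rho$ with nonnegative coefficients. Its derivative at $1$ is $\sigma^2s^2\,\mathbb E\|R'(\sigma s\xi)\|_F^2/n$, where $R'$ is the Jacobian. By (8), $\|R'\|_F^2\le\operatorname{tr}R'/b$. Gaussian integration by parts and (b) give $\mathbb E\operatorname{tr}R'(\sigma s\xi)/n\to\chi$.

Thus $\Psi$ is nondecreasing, with Lipschitz constant at most $\sigma^2\chi/b\le1$. By Vitali's theorem it is analytic on $(0,1)$. The function $\Psi(\rho)-\rho$ is nonincreasing, positive at $0$ and zero at $1$. By analyticity it cannot vanish earlier. Hence $\rho_l\uparrow1$.

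*Gaussian coordinates.* Run the competing algorithm, query $(\hat u,0)$, and then run Algorithm 3.1. Orthonormalize the queries, replacing a redundant query by a new unit vector in the same block. We obtain $v_1,\dots,v_m$, each lying in one block, with $m$ fixed. We identify $u_l$ with $(u_l,0)$ and $r_l$ with $(0,r_l)$.

In Lemma 2.1 write $\zeta_j/\sqrt n=g_j=(g_j',g_j'')$. For $a=\sum a_jv_j$, put $U'a=\sum a_jg_j'$ and $U''a=\sum a_jg_j''$. Both maps preserve inner products up to $o_P(1)$ on bounded sets. Since $P_jg_j\approx0$, uniformly over bounded $a$,

$$Ga/\sqrt n\approx(U'a,U''a)-\sum_j\langle g_j,a\rangle v_j. \tag{18}$$

For deterministic coefficients with $\|a\|^2=\sigma^2s^2\rho_l$, put $x_l(a)=R_l(U'a)$. Its mean is $\mathbb ER(\sigma s\xi)$, so it is delocalized by (5) and (c). Integration by parts, (b) and concentration give

$$\langle g_j',x_l(a)\rangle\approx\chi a_j,\qquad\langle x_l(a),x_{l'}(a')\rangle\approx s^2\Psi\Big(\frac{\langle a,a'\rangle}{\sigma^2s^2}\Big)\quad\text{if }\langle a,a'\rangle\ge0, \tag{19}$$

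as well as $\phi(U'a)\approx\mathbb E\phi(\|a\|\xi)$. We also have

$$\|P_{i+1}x_l(a)\|^2\le s^2\Psi\Big(\frac{\|P_ia\|^2}{\sigma^2s^2}\Big)+o_P(1). \tag{20}$$

To see this, condition on $g_1,\dots,g_i$, which determine $P_{i+1}$. By (5), we may replace $x_l(a)$ on the left by its conditional mean. By concentration and (b), the squared norm of that mean equals the right side.

Whp all these expressions are uniformly Lipschitz in the coefficients. A finite net therefore makes the statements uniform. In particular, they hold for random coefficients satisfying the stated constraints up to $o_P(1)$.

*The iterates.* Put $a^{l}=(-\beta u_{l-1},\alpha r_{l-1})$. We show by induction that

$$h_l\approx U'a^l,\qquad\langle a^i,a^l\rangle\approx\sigma^2s^2\rho_i\quad(i\le l). \tag{21}$$

For $l=0$ all terms vanish. If (21) holds through $l$, then (19) gives $\langle u_i,u_l\rangle\approx s^2\rho_{i+1}$ and $\sum_j\langle g_j',u_l\rangle v_j\approx\chi a^l$. By (18),

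$$Bu_l\approx U'u_l+\beta\chi u_{l-1},\qquad Au_l\approx U''u_l-\alpha\chi r_{l-1}.$$

Since $1-\gamma=\gamma\alpha\chi$, we obtain

$$r_l=(1-\gamma)r_{l-1}+\gamma Au_l\approx\gamma U''u_l. \tag{22}$$

Hence $\sum_j\langle g_j'',r_l\rangle v_j\approx\gamma u_l$, and (18) gives $-A^Tr_l\approx U'r_l-\gamma u_l$. Substituting in (9), we find $h_{l+1}\approx\alpha U'r_l-\beta U'u_l$. Also, (22) gives $\langle r_i,r_l\rangle\approx\gamma^2\langle u_i,u_l\rangle$. This proves (21) for $l+1$, and (16) follows.

The queries $u_l$ and $r_l$ are delocalized. Their normalized answers are, up to $o_P(1)$, bounded combinations of these queries and the $g_j$. Each $R_l$ is $1/b$-Lipschitz, and $R_l(0)$ is bounded by (b). So the algorithm is regular.

*The lower bound.* We claim that, for $0\le i\le k$ and all $l\le t$,

$$\|P_{2i}a^l\|^2\le\sigma^2s^2\rho_i+o_P(1),\qquad\|P_{2i+1}u_l\|^2\le s^2\rho_{i+1}+o_P(1).$$

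The first inequality is trivial for $i=0$. For each $i$, it implies the second by (20).

Now let $i<k$. The schedule gives $P_{2i+2}u_l=P_{2i+1}u_l$. The projector $P_{2i+2}$ is independent of the $g_j$ with $j\ge2i+2$, so (22) gives

$$\|P_{2i+2}r_l\|\le\gamma\|P_{2i+1}u_l\|+o_P(1).$$

These two relations give the first inequality for $i+1$, proving the claim.

Finally, $\hat u$ lies in the range of $P_{2k+1}$. Hence $\|\hat u-u_t\|^2\ge\|u_t\|^2-\|P_{2k+1}u_t\|^2$, which gives (17). □

**Theorem 3.6.** *Consider (1) with the map (6), and assume (a)–(d). For each fixed $k\ge0$, as $n\to\infty$, the iterate of Algorithm 3.1 satisfies*

$$\|u_k-u^*\|^2\approx s^2(1-\rho_{k+1}).$$

*The output $\hat u$ of every deterministic or randomized algorithm making $k$ calls satisfies*

$$\|\hat u-u^*\|^2\ge s^2(1-\rho_{k+1})-o_P(1).$$

*Also $\|u^*\|\approx s$. In particular, the optimal limiting error does not depend on $\mu$.*

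*Proof.* By Lemma 3.5 and Theorem 3.4, inequality (17) holds for the law $\mu$, and so do

$$\|u_t\|^2\approx s^2\rho_{t+1},\qquad\|u_l-u_t\|^2\approx s^2(\rho_{t+1}-\rho_{l+1})\quad(l\le t). \tag{23}$$

Let $y_t=R(h_t)$. Then $\|y_t-u_t\|\le\sigma s\sqrt{1-\rho_t}/b$. The vector $z_t=h_t-by_t+My_t$ belongs to $F(y_t)+N_\Omega(y_t)$, and by (9),

$$z_t=\alpha\gamma(u_{t-1}-y_t)+\beta^2\chi(u_{t-2}-y_t)+\alpha A^TA(y_t-\bar u_{t-1})+\beta B(y_t-u_{t-1}).$$

Here $\bar u_{t-1}=\gamma\sum_{l<t}(1-\gamma)^{t-1-l}u_l$, and $\|A\|,\|B\|\le C$ whp. Since $\rho_l\uparrow1$, (23) gives

$$\|z_t\|\le\eta_t+o_P(1),\qquad\text{where }\eta_t\to0\text{ as }t\to\infty. \tag{24}$$

By (d), for each $\varepsilon>0$ and every sufficiently large fixed $t$, we have $\|u_t-u^*\|\le\varepsilon$ whp. The assertions follow from (17) and (23) on letting $t\to\infty$. □

## 4 Test examples

We now apply Theorem 3.6 to complementarity problems. The least eigenvalue of $A^TA$ tends to zero, so (d) needs an argument. Below, $Z$ is a standard normal variable independent of $Q$.

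**Theorem 4.1.** *Assume (a), and let $\alpha>0$, $\Omega=\mathbb R^n_+$ and $F_0(u)=q+F_1(u)$. Suppose that:*

- *$F_1$ is monotone, $F_1(0)=0$, and its Lipschitz constant tends to zero;*
- *the empirical law of the $\sqrt n\,q_i$ converges, together with its second moment, to the law of a square-integrable $Q$ with $\mathbb P(Q<0)>0$.*

*Then the equations*

$$\chi b=\mathbb P(rZ>Q)=:p,\qquad\mathbb E(Z-Q/r)_+^2=b^2/\sigma^2 \tag{25}$$

*have a solution $\chi,r>0$, and (b)–(d) hold with $s=r/\sigma$. The fraction of positive components of $u^*$ tends to $p$ in probability, and $\kappa=\sigma^2p/b^2$ lies in $(0,1)$. If $\beta=0$, then $\kappa=p$.*

*Let $K(\varepsilon)$ be the least fixed number of calls with which some algorithm achieves $\|e(\hat u)\|\le\varepsilon$ with probability not tending to zero as $n\to\infty$. Then*

$$K(\varepsilon)=(2+o(1))\frac{\log(1/\varepsilon)}{\log(1/\kappa)}\qquad(\varepsilon\to0). \tag{26}$$

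*Algorithm 3.1 reaches this accuracy whp with a number of calls of the form (26). The same statements hold for the criterion $\|\hat u-u^*\|\le\varepsilon\|u^*\|$.*

*Proof. Assumptions (b) and (c).* The function $\chi b=\alpha\chi/(1+\alpha\chi)+\beta^2\chi^2$ is increasing, and its range contains $(0,1)$. So the first equation of (25) determines $\chi$ continuously from $r$.

As $r\to0$, the left side of the second equation tends to infinity, whereas $b^2/\sigma^2\le1+\beta^2\chi^2\le2$. As $r\to\infty$, that left side and $p$ both tend to $1/2$. By (8), $b^2/\sigma^2=pb/(\sigma^2\chi)$ then has a limit greater than $1/2$. Hence (25) has a solution.

Since $bR(z)=(z-q-F_1(R(z)))_+$, the map $R(z)$ differs from $(z-q)_+/b$ by $o(1)(1+\|z\|)$. Thus (b) holds with

$$s^2\Psi(\rho)=b^{-2}\,\mathbb E\big[(rZ-Q)_+(rZ_\rho-Q)_+\big],$$

where $(Z,Z_\rho)$ is a standard normal pair with correlation $\rho$, independent of $Q$. Gaussian differentiation gives

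$$\Psi'(\rho)=\sigma^2b^{-2}\,\mathbb P(rZ>Q,\ rZ_\rho>Q).$$

So $\Psi'(1-)=\kappa=\sigma^2\chi/b<1$, and

$$(1-\rho_{k+1})/(1-\rho_k)\to\kappa. \tag{27}$$

If $\beta=0$, then $b=\sigma$ and $\kappa=p$. Convergence of the second moments makes $q$ delocalized, which gives (c).

*Assumption (d).* Take $y_t,z_t$ from the proof of Theorem 3.6; the proof of (24) did not use (d). Put $w_t=F(y_t)-z_t$. Then $w_t\ge0$, $\langle w_t,y_t\rangle=0$ and $w_t\approx(q-h_t)_+$.

Apply (16) and Theorem 3.4(i) to $\phi(h)=n^{-1}\sum_i\psi(\sqrt n(h_i-q_i))$, with $\psi$ bounded and $1$-Lipschitz. This shows that the empirical law of $\sqrt n(h_t-q)$ converges in probability to that of $r\sqrt{\rho_t}Z-Q$. Hence there is $c_0>0$, independent of $t\ge1$, such that whp at least $3c_0n$ components of $w_t$ exceed $c_0/\sqrt n$.

Next, whp,

$$\|Ax\|\ge c\|x\|\quad\text{for all }x\text{ with at least }c_0n\text{ zero components}. \tag{28}$$

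Indeed, for a fixed unit vector $x$, the components of $\sqrt nAx$ are independent and have densities bounded by $\sqrt2\|f\|_\infty$ [22]. So $\mathbb P(\|Ax\|\le\eta)\le(C\eta)^n$. The unit vectors in (28) have an $\eta$-net of size at most $2^n(3/\eta)^{(1-c_0)n}$. A union bound with small fixed $\eta$, together with $\|A\|\le C$, proves (28).

Almost surely $A$ is invertible, so $F$ is strongly monotone, with a modulus depending on $A$. The complementarity problem for $F-z$ therefore has a unique solution $y(z)$, continuous in $z$. Put $w(z)=F(y(z))-z$ and

$$\mathcal U=\{z:\|w(z)-w_t\|\le c_0^{3/2}\}.$$

For $z,z'\in\mathcal U$, the vectors $w(z)$ and $w(z')$ have at least $c_0n$ positive components in common. The difference $x=y(z)-y(z')$ vanishes there. By (28) and monotonicity,

$$\alpha c^2\|x\|^2\le\alpha\|Ax\|^2\le\langle z-z',x\rangle.$$

Thus $y(\cdot)$ and $w(\cdot)$ are $C$-Lipschitz on $\mathcal U$. Since $w(z_t)=w_t$, continuity along rays shows that $\mathcal U$ contains a ball about $z_t$ whose radius is independent of $n$ and $t$. By (24), for a large fixed $t$ it contains whp a ball of fixed radius about $0$. On that ball, $\|y(z)-u^*\|\le C\|z\|$. This proves (d).

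*The support and the residual.* As $t$ increases, $h_t-q\approx by_t-w_t$ becomes arbitrarily close to $bu^*-F(u^*)$. After scaling by $\sqrt n$, the latter vector therefore has limiting empirical law $rZ-Q$, which has no atom at $0$. By complementarity its positive components are exactly those of $u^*$. This identifies $p$.

For any $u$, the point $y=u-e(u)$ equals $y(z)$ with $z=e(u)+F(y)-F(u)$. Hence, whp, $\|u-u^*\|\le C\|e(u)\|$ whenever $\|e(u)\|\le c$. Also $\|e(u)\|\le C\|u-u^*\|$ for all $u$. Theorem 3.6 and (27) now give (26) and the remaining assertions. □

**Example 4.1.** Consider (2) as in [16], with all random parameters independent. Here $D_j(u)=d_j\arctan(u_j-2)$, and we take $d_j$ uniform in $(0,1)$.

Let $\nu=25/3$ be the variance of the matrix entries. Substitute $u=x/(\nu\sqrt n)$ and divide $F$ by $\sqrt n$. With $A=A_0/\sqrt{\nu n}$, the resulting map is

$$\widetilde F(x)=A^TAx+\frac{q+D(0)}{\sqrt n}+F_1(x).$$

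The map $F_1$ contains $B_0$ and the remaining nonlinearity. It is monotone, vanishes at $0$, and whp has Lipschitz constant $O(n^{-1/2})$. Conditionally on $B_0,d,q$, Theorem 4.1 applies with $\alpha=1$, $\beta=0$ and $Q$ distributed as $q_1-d_1\arctan2$. Equations (25) reduce to

$$\mathbb E(rZ-Q)_+^2=r^2,\qquad p=\mathbb P(rZ>Q),\qquad b=\gamma=\sigma=1-p.$$

Up to $o_P(1)$ at each fixed iteration, Algorithm 3.1 becomes

$$x_{k+1}=\mathbb E_\xi\,P_{\mathbb R^n_+}\Big[x_k-\frac{\widetilde F(\bar x_k)}{1-p}+s\sqrt{1-\rho_{k+1}}\,\xi\Big],\qquad\bar x_{k+1}=p\bar x_k+(1-p)x_{k+1},$$

starting from $x_{-1}=\bar x_{-1}=0$. Each step uses one evaluation of $F$, at a feasible point, and no transpose. Solving the scalar equation numerically gives Table 1.

*Table 1: Optimal asymptotic cost for Example 4.1 (rounded).*

| Range of $q_j$ | $p$ | Evaluations per decimal digit |
|---|---|---|
| $(-500,500)$ | 0.50 | 6.7 |
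| $(-500,0)$ | 0.66 | 11.3 |

The difference in difficulty noted in [16] thus persists for the best possible method, with a factor of about $1.7$. The lower bound holds even for methods that are given $B_0$, $D$ and $q$.

**Example 4.2.** Let $\Omega=\mathbb R^n$ and $F(u)=(A^TA+\lambda I)u+q$, where $\lambda>0$ is fixed and $q$ is a delocalized unit vector. Then $R(z)=(z-q)/(\lambda+b)$. Assumptions (b)–(d) hold with $b^2+\lambda b=\lambda$ and $1-\Psi(\rho)=(1-b)^2(1-\rho)$. By Theorem 3.6, the least limiting relative error after $k$ calls is

$$\left(\frac{\sqrt{\lambda+4}-\sqrt\lambda}{\sqrt{\lambda+4}+\sqrt\lambda}\right)^{k+1}.$$

The base is the Chebyshev factor, familiar from polynomial methods; compare [21]. For every entry law satisfying (a), no adaptive algorithm improves on it.

## 5 Conclusions

We have extended Gaussian query lower bounds for regular targets to independent subgaussian entries with a density of bounded variation. Under (a)–(d), this determines the optimal limiting error for the random variational inequalities (6). It also determines the optimal rate on the Harker–Pang family with its uniform entries.

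The optimality results fix the number of calls and let the dimension tend to infinity. They do not cover accuracies that shrink with the dimension, and Algorithm 3.1 uses the parameters of the ensemble. Theorem 3.2 already allows a growing number of queries, so quantitative versions of Theorem 3.4 and Lemma 3.5 are a natural next step.
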